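# Occam's Quantum Razor for Predictors: The memory cost of following a weakly biased process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum models can often generate a stochastic process with less memory than classical models. A predictor has a different job: the world supplies the symbols, and the predictor must update its memory on each of them. We ask how much of the quantum saving survives. We consider finite-state processes that have a reset symbol and whose emission probabilities differ from a fixed positive distribution by a small bias $\beta$. The predictor must supply one exact sample of the next symbol at an unannounced time. As $\beta\to0$, quantum generation costs entropy of order $\beta^2\log(1/\beta)$, and classical prediction costs order $\beta\log(1/\beta)$. We prove that the cost of quantum prediction depends on how much the transition maps stretch differences between states. It has the same order as generation exactly when some Euclidean norm makes all these maps contractions. If no Euclidean norm comes arbitrarily close to doing so, the quantum advantage is at most polylogarithmic. In the remaining case a polynomial advantage survives. For a row of $k$ nested perturbed coins we determine the cost up to constant factors, and obtain the exponents $2,\ 3/2,\ 9/7,\ 27/23,\dots$ With two coins, reaching the optimum requires a memory that distinguishes pasts with identical futures.

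## Introduction

A novelist and a forecaster both keep track of a story, but only the novelist decides what happens next. Classical complexity theory uses one device for both jobs. The $\epsilon$-machine of a process stores its causal state, the class of all pasts with the same future statistics [1,2]. It updates this state by the same rule whether it has produced a symbol or merely observed it.

Gu, Wiesner, Rieper and Vedral showed that a generator can save memory by storing causal states as non-orthogonal quantum states [3]. Their central example is a coin that is flipped with probability $p$ at each step. Its $\epsilon$-machine stores a full bit for every $p\neq1/2$, while its quantum model needs vanishing entropy as $p\to1/2$. They suggested that organisms and devices which anticipate their surroundings might enjoy similar savings.

Such a device must first get the past into its memory. A quantum generator is prepared by someone who knows the causal state, and it then follows the outcomes of its own measurements. It cannot choose those outcomes to agree with the world. Nor can it read off its causal state and recompute it, since its states are not orthogonal. *How much memory does a quantum model need if it must follow the process itself?*

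Earlier work leaves this open. Better generators are known [4,5], as is the optimal generator of the perturbed coin [6,7], and Ref. [7] determines when the cost of generation vanishes near a memoryless limit. Closest to our question are quantum transducers and agents, which respond to inputs [8,9]. Those works construct encodings that beat the classical causal-state machine, sometimes by an unbounded amount. They limit the possible saving by comparing the futures of two states at a time. For the task studied here, that comparison always allows overlaps of $1-O(\beta^2)$, so it cannot separate prediction from generation.

In this article we answer the question in the limit where the perturbed coin shows its greatest advantage, that of weak bias. For finite-state processes with positive emission probabilities and a reset symbol, we give an exact criterion for the whole quantum advantage to survive, and another for any polynomial part of it to survive. We then exhibit infinitely many distinct costs between the quantum and classical extremes.

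## Results

**Framework and tools.** Let $\mathcal S$ be a finite set of states and $\Sigma$ a finite alphabet. In state $j$ the process emits $x$ with probability

$$P(x|j)=q_x+\beta\, b_x(j) \tag{1}$$

and moves to a state denoted $jx$. Here $q$ is a strictly positive distribution, $\sum_x b_x(j)=0$, and some $b_x(j)$ depends on $j$. We assume that every state can be reached from every other. We also assume that at least one symbol $x$ is a *reset*, meaning that $jx$ does not depend on $j$. The state of the stationary process is then almost surely a function of its past $\overleftarrow x$.

We call such a family a *weakly biased process*. Everything except $\beta$ is fixed as $\beta\downarrow0$, and constants may depend on these fixed data. The perturbed coin is an example, with $p=(1-\beta)/2$.

A *predictor* has a memory with a separable Hilbert space, a channel $\Phi_x$ for each symbol, and a measurement $\{M_x\}$. It assigns a memory state $\rho(\overleftarrow x)$ measurably to each past, so that for almost every past and every $x$,

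$$\rho(\overleftarrow x x)=\Phi_x\big(\rho(\overleftarrow x)\big),\qquad \operatorname{Tr}M_x\,\rho(\overleftarrow x)=P(x|\overleftarrow x). \tag{2}$$

The first condition says that the predictor keeps itself up to date. The second says that it can sample the next symbol whenever it is asked. Only one forecast is demanded, so the measurement may consume the memory. Memory states may be mixed, and they may depend on more than the causal state.

As in Ref. [3], the cost is the von Neumann entropy of the average memory state $\bar\rho$. We write $C_{\rm pred}$ for its infimum over all predictors. A predictor is *classical* if all its memory states are diagonal in one basis. This includes randomized memories, which can be cheaper than the $\epsilon$-machine [10].

**Two benchmarks.** For every weakly biased process (see Methods),

$$\text{quantum generation costs }\Theta\big(\beta^2\log\tfrac1\beta\big),\qquad\text{classical prediction costs }\Theta\big(\beta\log\tfrac1\beta\big). \tag{3}$$

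A memory of low entropy has nearly all its weight in one state. A classical memory can record a bias $\beta$ only by moving probability of order $\beta$ out of that state. A quantum memory can use an amplitude of order $\beta$, and so a probability of order $\beta^2$. The question is whether it can keep the information in amplitudes while the world dictates the updates.

**The contraction condition.** Let $A_xe_j=e_{jx}$ act on $\mathbb R^{\mathcal S}$, and extend each $b_y$ linearly. For a word $w=x_1\cdots x_n$, put $A_w=A_{x_n}\cdots A_{x_1}$. Let $V$ be the space of vectors whose entries sum to zero, and set

$$V_0=\{v\in V:\ b_y(A_wv)=0\text{ for all }y\text{ and all words }w\},\qquad W=V/V_0 .$$

The empty word is included. Thus $W$ consists of the differences between states that some continuation can reveal. Each $A_x$ acts on $W$. Define the *stretch*

$$\gamma=\inf\ \max_x\|A_x\|, \tag{4}$$

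where the infimum runs over all inner products on $W$. This quantity is familiar from the study of simultaneous contractions [11]. We say that the process satisfies the *contraction condition* if some inner product gives $\|A_x\|\le1$ for every $x$. Checking this is a semidefinite feasibility problem.

*Theorem 1.* Every weakly biased process falls into exactly one of three cases.

- **(a)** The contraction condition holds. Then $C_{\rm pred}=\Theta(\beta^2\log\frac1\beta)$.
- **(b)** The condition fails but $\gamma=1$. Then $C_{\rm pred}/(\beta^2\log\frac1\beta)\to\infty$, while $C_{\rm pred}=O(\beta^{1+\delta})$ for some $\delta>0$.
- **(c)** $\gamma>1$. Then $\beta/\log^K(1/\beta)\le C_{\rm pred}\le K\beta\log(1/\beta)$ for some constant $K$ and all small $\beta$.

Case (a) contains every two-state machine, since there $A_x\in\{0,\pm1\}$. It also contains every machine whose state is fixed by a bounded number of recent symbols, as the squared norm $\sum_w|A_wv|^2$ shows. The perturbed coin is of both kinds, which is why it gives no sign of the difficulty.

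Three states suffice for case (c). Let one symbol rotate the states $0,1,2$, let a second send $1$ to $0$ and fix the others, and let a third be a reset. The rotation acts irreducibly on the plane $V$, so $W=V$. Since it has finite order, it is a contraction only in multiples of the standard norm. In that norm the second symbol lengthens $(1,1,-2)$ to $(2,0,-2)$. Observation 5 in Methods then gives $\gamma>1$. Quantum mechanics makes this process quadratically cheaper to generate, but saves at most logarithmic factors in following it.

**A concrete example of nested perturbed coins.** Place $k$ coins $z_1,\dots,z_k\in\{\pm1\}$ in a row, and set $z_0=1$. The symbols are pairs $(i,s)$ with $1\le i\le k$ and $s=\pm1$. The symbol $(i,s)$ is emitted with probability

$$P(i,s|z)=\frac{1+\beta s z_k}{2k}, \tag{5}$$

and it sets each of the coins $z_i,\dots,z_k$ to $s z_{i-1}$. The symbols $(1,\pm)$ are resets, and the $2^k$ configurations are the causal states. For $k=1$ this is the perturbed coin.

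*Theorem 2.* For each fixed $k$, the nested coins have

$$C_{\rm pred}=\Theta\big(\beta^{\alpha_k}\log\tfrac1\beta\big),\qquad \alpha_k=\frac{2\lambda}{2\lambda-1},\quad\lambda=\left(\tfrac32\right)^{k-1}. \tag{6}$$

Thus $\alpha_1=2$, $\alpha_2=3/2$, $\alpha_3=9/7$ and $\alpha_4=27/23$, and the exponents decrease to the classical value $1$.

The exponent $3/2$ has a simple explanation. Let $\eta$ be the weight of the memory outside its dominant state. During a run of symbols $(2,\pm)$, the first coin must be copied onto the second again and again. An amplitude $\sqrt\eta$ shared among $n$ copies leaves $\sqrt{\eta/n}$ for each. A classical record can be copied freely, but in $n$ steps the memory can build one of bias only about $n\eta$. Hence $\beta\lesssim\sqrt{\eta/n}+n\eta$ for every $n$, which forces $\eta\gtrsim\beta^{3/2}$. Our optimal predictor is a relay: it lives on amplitudes just long enough to hand the information to a classical record.

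The state of the relay depends on the time since the last reset, which is irrelevant to the future once the causal state is known. Some dependence of this kind is unavoidable.

*Corollary.* For two nested coins, every predictor whose memory state depends only on the causal state costs $\Omega(\beta^{4/3}\log\frac1\beta)$. This exceeds the optimum by an unbounded factor.

## Discussion

Generating a process and following it have different quantum costs. For weakly biased processes, the transition maps and the space $W$ decide whether the quantum advantage survives in full, in part, or at most up to logarithms. Demanding a sample of the entire future in place of the next symbol changes our upper bounds by at most polylogarithmic factors, so the exponents stay the same (see Methods).

The Corollary runs against the usual reading of Occam's razor. It can be cheaper to tell two equivalent pasts apart than to identify them. Theorem 1 of Ref. [9] states that a memory-minimal quantum agent can always be given one pure state per causal state. A predictor is such an agent if the request for a forecast is treated as one more input, which also resets the state. Read in that generality, the normal form therefore has exceptions.

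We have not determined the exponent for a general process in case (b), nor whether the logarithmic gap in case (c) is real. Our results concern exact forecasts, and the lower bounds use the predictor's behavior on long, improbable words. Approximate prediction, repeated forecasts and processes without a reset symbol remain to be classified.

## Methods

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $\beta$ or on the predictor. For small $\beta$, all emission probabilities and all stationary state probabilities $\pi_j$ are at least $c$. The time since the last reset has a uniformly geometric tail.

**Proof of the lower bounds.** Let $1-\eta$ be the largest eigenvalue of $\bar\rho$, with eigenvector $|0\rangle$, and let $\Pi=1-|0\rangle\langle0|$. The entropy is at least $-\log(1-\eta)$ and at least $\eta\log(1/\eta)$. We may therefore assume $\eta\le1/4$, and it suffices to bound $\eta$ from below.

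Let $\rho_j$ be the average memory state over pasts that lead to $j$. Every word can follow every past, so (2) gives

$$\operatorname{Tr}M_y\Phi_w(\rho_j)=q_y+\beta\, b_y(A_we_j) \tag{7}$$

for all $y$ and $w$. Here $\Phi_w$ is composed in the same order as $A_w$.

For a vector $u$ in the memory space, write $D(u)=|u\rangle\langle0|+|0\rangle\langle u|$. Fix a subspace $W_0\subset W$ that is invariant under all $A_x$. It will be zero except in case (c). We say that $v\in W/W_0$ is *$(a,r)$-stored* if there are a representative $\tilde v\in W$, a Hermitian trace-class operator $X$ and a vector $u$ such that

$$\operatorname{Tr}M_y\Phi_w(X)=\beta\, b_y(A_w\tilde v)\ \ \text{for all }y,w,\qquad\|u\|\le a,\qquad\|X-D(u)\|_1\le r. \tag{8}$$

Real linear combinations of pairs $(X,u)$ store the corresponding combinations of vectors. We first establish six observations.

1. *Each fixed $v$ is $(K\sqrt\eta,K\eta)$-stored.*

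   **Proof:** Since $\pi_j\rho_j\le\bar\rho$, we have $\operatorname{Tr}\Pi\rho_j\le K\eta$. Put $u_j=\Pi\rho_j|0\rangle$. Positivity gives $\|u_j\|^2\le\operatorname{Tr}\Pi\rho_j$, and
   $$\big\|\rho_j-|0\rangle\langle0|-D(u_j)\big\|_1=2\operatorname{Tr}\Pi\rho_j .$$
   Lift $v$ to a zero-sum vector $(v_j)$, and take $X=\sum_jv_j\rho_j$ and $u=\sum_jv_ju_j$. Then (7) gives (8).

2. *There are contractions $T_x$ with the following property. If $(X,u)$ stores $v$ with parameters $(a,r)$, then $(\Phi_xX,T_xu)$ stores $A_xv$ with parameters $(a,\,r+K\sqrt\eta\,a)$.*

   **Proof:** By stationarity,
   $$\bar\rho=\sum_{j,x'}\pi_jP(x'|j)\,\Phi_{x'}(\rho_j)\ge c\,\Phi_x(\bar\rho)\ge\tfrac c2\,\Phi_x(|0\rangle\langle0|).$$
   Hence $\operatorname{Tr}\Pi\,\Phi_x(|0\rangle\langle0|)\le K\eta$. A Stinespring isometry $U_x$ of $\Phi_x$ therefore satisfies $\|U_x|0\rangle-|0\rangle|\xi_x\rangle\|\le K\sqrt\eta$ for some unit vector $\xi_x$ of the environment. Set $T_x=(1\otimes\langle\xi_x|)U_x$. Taking the partial trace of $U_x|u\rangle\langle0|U_x^\dagger$ gives
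   $$\|\Phi_xD(u)-D(T_xu)\|_1\le K\sqrt\eta\,\|u\|\quad\text{for every }u. \tag{9}$$
   The claim follows because $\Phi_x$ does not increase the trace norm.

3. *If $v$ is $(a,r)$-stored, then $a+r\ge c\beta|v|$, for any fixed norm on $W/W_0$.*

   **Proof:** We have $2a+r\ge\|X\|_1\ge\beta\sup_{y,w}|b_y(A_w\tilde v)|$, and the supremum is a norm on $W$.

4. *Let $g,h$ be fixed words with $A_hv=A_hA_gv=v$. If $v$ is $(a,r)$-stored, then for every real $n\ge1$ the vector $v-A_gv$ is $(2a/\sqrt n,\ 2r+Kn\sqrt\eta\,a)$-stored.*

   This is a quantitative relative of the norm-loss arguments used for one-way quantum automata [12,13].

   **Proof:** Starting from a pair $(X_0,u_0)$ that stores $v$, define
   $$X_{t+1}=\tfrac12\Phi_h(X_t+\Phi_gX_t),\qquad u_{t+1}=\tfrac12T_h(u_t+T_gu_t).$$
   By Observation 2, $(X_t,u_t)$ stores $v$ with parameters $(a,\,r+Kt\sqrt\eta\,a)$. The parallelogram law gives
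   $$\|u_{t+1}\|^2\le\|u_t\|^2-\tfrac14\|u_t-T_gu_t\|^2 .$$
   So some $t<\lceil n\rceil$ has $\|u_t-T_gu_t\|\le2a/\sqrt n$. Use the pair $(X_t-\Phi_gX_t,\ u_t-T_gu_t)$.

5. *Call a space on which the $A_x$ act contractive if some inner product makes them all contractions. Then $\gamma\le1$ if and only if every composition factor of $W$ is contractive.*

   **Proof:** If the factors are contractive, put the $A_x$ in block triangular form with contractive diagonal blocks. Rescaling the blocks makes the off-diagonal parts arbitrarily small, so $\gamma\le1$.

   Conversely, let $\gamma\le1$. By restriction and passage to the quotient, each factor inherits inner products with $\max_x\|A_x\|\le1+o(1)$. Normalize these quadratic forms and take a limit point $Q$. It is nonzero and positive semidefinite, and $Q(A_xv)\le Q(v)$. Its kernel is invariant, hence zero by irreducibility.

6. *Let a finite monoid of linear maps act irreducibly on a real space $F$ that is not contractive. Then there are elements $g,h$ and a vector $v$ with $gv\ne v$ and $hv=hgv=v$.*

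   The proof uses the standard analysis of elements of least rank [14].

   **Proof:** Let $\mathcal E$ be the set of images of the elements of least nonzero rank. By minimality, each element either annihilates a given $E\in\mathcal E$ or maps it bijectively onto a member of $\mathcal E$. By irreducibility, the translates of any member span $F$.

   If $E=aF$ and $E'$ are members, some product $ab$ therefore fails to annihilate $E'$. So for any $E,E'\in\mathcal E$ there is an element with image $E$ that maps $E'$ onto $E$. By finiteness, an element that maps $E$ onto itself has a power equal to the identity on $E$. In particular, the monoid contains a projection $P_E$ onto each $E$.

   Suppose that some element maps two distinct members $E,E'$ onto the same member. Composing it with an element that leads back to $E$, and taking a power, gives $h$ with $h=1$ on $E$ and $hE'=E$. Choose $g_0$ with $g_0E=E'$, and $\ell\ge1$ with $(hg_0)^\ell=1$ on $E$. Then $g=g_0(hg_0)^{\ell-1}$ satisfies $hg=1$ on $E$ and $gE=E'\ne E$. Any $v\in E$ that $g$ moves is as required.

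   Suppose instead that no element does so. Then $P_E$ annihilates every other member, so $F=\bigoplus_{E\in\mathcal E}E$, and each element acts on the summands as a partial permutation. Fix a member $E_0$ with any inner product. For $v\in E$ put $|v|_E^2=\sum_\varphi|\varphi v|^2$, summed over the distinct bijections $\varphi:E\to E_0$ that the monoid induces. If $a$ maps $E'$ onto $E$, then $\varphi\mapsto\varphi a$ is injective, so $|av|_E\le|v|_{E'}$. The orthogonal sum of these norms makes $F$ contractive, a contradiction.

We now combine these observations.

*Case (a) and the benchmarks.* Observations 1 and 3 give $\eta\ge c\beta^2$ for every predictor. The same bound holds for generators: the proof of Observation 1 gives $\|\rho_j-\rho_l\|_1\le K\sqrt\eta$, while two states have next-symbol distributions at distance at least $c\beta$. For a classical predictor we can take $|0\rangle$ to be a basis vector. Then every $u_j$ vanishes, and Observation 3 gives $\eta\ge c\beta$.

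*Case (b).* Suppose that there are predictors with $\eta=O(\beta^2)$ along some sequence $\beta\to0$. Consider the real vector space of pairs $(v,(u_\beta))$ in which $u_\beta$, together with some $X_\beta$, stores $v\in W$ with parameters $(O(\beta),O(\beta^2))$. The limit of $\|u_\beta\|^2/\beta^2$ along a fixed free ultrafilter is a positive semidefinite quadratic form on this space.

By Observation 1, every $v$ occurs in some pair. The infimum over pairs with a given $v$ is thus a quadratic form $Q$ on $W$. Observation 3 makes $Q$ positive definite, and Observation 2 gives $Q(A_xv)\le Q(v)$. So the contraction condition holds. If it fails, therefore, $\eta/\beta^2\to\infty$ for every choice of predictors.

*Case (c).* By Observation 5, some composition factor $W_1/W_0$ is not contractive. The $A_w$ form a finite monoid. Observation 6 thus provides $v\in W_1/W_0$ and words $g,h$ as in Observation 4, with $v-A_gv\ne0$. By irreducibility, $v$ is a fixed linear combination of vectors $A_w(v-A_gv)$. Observations 1, 2 and 4 then give a single constant $K\ge1$ such that $v$ is $(K\sqrt\eta,K\eta)$-stored and, for all $n\ge1$,

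$$v\text{ is }(a,r)\text{-stored}\ \Longrightarrow\ v\text{ is }\big(Ka/\sqrt n,\ K(r+n\sqrt\eta\,a)\big)\text{-stored}.$$

Write $a=K\sqrt\eta\,\theta$, start from $\theta=1$, and apply this repeatedly with $n=4K^2/\theta$. Each round replaces $\theta$ by $\theta^{3/2}/2$ and $r$ by $K(r+4K^3\eta)$. After $O(\log\log\frac1\beta)$ rounds, $\theta\le\beta^2$ and $r\le\eta\log^{O(1)}(1/\beta)$. Observation 3 gives $\eta\ge\beta/\log^{O(1)}(1/\beta)$.

*Nested coins.* The map $v\mapsto\sum_zv_z\,z$ identifies $W$ with $\mathbb R^k$. The symbol $(i,s)$ replaces coordinates $i,\dots,k$ by $s$ times coordinate $i-1$, and the resets act as zero. Let $v^{(i)}$ have ones in positions $i,\dots,k$ and zeros elsewhere. For $i<k$, Observation 4 applies to $v^{(i)}$ with $g=(i+1,-)$ and $h=(i+1,+)$, and

$$v^{(i)}-A_gv^{(i)}=2v^{(i+1)}.$$

Let $n_1=\delta\beta/\eta$ for a small constant $\delta$. We may assume $n_1\ge1$, since otherwise $\eta>\delta\beta$. Put $n_{i+1}=n_i^{3/2}$ and $a_i=K\sqrt\eta\,n_1/n_i$. Then $a_{i+1}=a_i/\sqrt{n_i}$ and $n_i\sqrt\eta\,a_i=K\delta\beta$. By induction, $v^{(i)}$ is $(a_i,O(\delta\beta))$-stored.

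For small enough $\delta$, Observation 3 forces $a_k\ge c\beta$. Since $n_k=n_1^\lambda$, this reads $\eta^{\lambda-1/2}\ge c\beta^\lambda$, which is the lower bound of Theorem 2.

*The Corollary.* Here $\Phi_x\rho_z=\rho_{zx}$. Put $X=\rho_{++}-\rho_{--}$ and $X'=\rho_{+-}-\rho_{-+}$. Let $u=\Pi X|0\rangle$ and $u'=\Pi X'|0\rangle$, both of norm $O(\sqrt\eta)$. With $g=(2,-)$ and $h=(2,+)$, we have $\Phi_gX=X'$ and $\Phi_h\frac{X+X'}2=X$. Observation 1 and Eq. (9) then give

$$\|u'\|\le\|u\|+O(\eta),\qquad\|u\|\le\big\|\tfrac{u+u'}2\big\|+O(\eta).$$

By the parallelogram law, $\|u-u'\|^2=O(\eta^{3/2})$. Observation 3, applied to the pair $(X-X',u-u')$, gives $\beta=O(\eta^{3/4})$, as required.

**Simple protocols.** The quantum generator of Refs. [4,5] has one pure memory state for each $j$, with overlaps

$$G_{jl}=\sum_x\sqrt{P(x|j)P(x|l)}\;G_{jx,lx}.$$

Because there is a reset, $\max(1-G_{jl})\le K\beta^2+(1-c)\max(1-G_{jl})$. All overlaps are therefore $1-O(\beta^2)$, and the entropy is $O(\beta^2\log\frac1\beta)$.

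For predictors we use the following *repair*. Suppose that a device updates its memory by channels, but forecasts with a distribution $\tilde P(\cdot|j)$ satisfying $(1-\theta)\tilde P\le P$. Run it with probability $1-\theta$. With probability $\theta$, in an orthogonal sector, keep $j$ itself and sample from $[P-(1-\theta)\tilde P]/\theta$. The mixture is exact, and the extra entropy is $O(\theta\log\frac1\theta)$.

Repairing the memoryless guess $\tilde P=q$ with $\theta=K\beta$ gives a classical predictor. This completes (3) and case (c).

For case (a), give $W$ an inner product in which the $A_x$ are contractions. Fix a state $j_0$, and put $\alpha_j=K\beta(e_j-e_{j_0})\in W$. Store $j$ as the multimode coherent state $|\alpha_j\rangle$, so that $\langle\alpha_j|\alpha_l\rangle=e^{-|\alpha_j-\alpha_l|^2/2}$. The map

$$|\alpha_j\rangle\mapsto|\alpha_{jx}\rangle\otimes\big|(1-A_x^{\mathsf T}A_x)^{1/2}\alpha_j\big\rangle$$

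preserves inner products, and discarding the second factor defines $\Phi_x$.

Let $|b_y\rangle$ be the one-photon vector that represents the functional $b_y$ on $W$. For large fixed $K$, the operators

$$M_y=P(y|j_0)+\tfrac1{2K}\big(|b_y\rangle\langle{\rm vac}|+|{\rm vac}\rangle\langle b_y|\big)$$

form a measurement. Its outcome probabilities are

$$P(y|j_0)+\beta\, b_y(e_j-e_{j_0})\,e^{-|\alpha_j|^2}=P(y|j)+O(\beta^3).$$

Repair this with $\theta=\beta^2$. The memory has bounded dimension and vacuum weight $1-O(\beta^2)$, which completes case (a).

**Relay prediction protocol.** The remaining upper bounds follow from one construction.

*Lemma.* Let $Z=Z_1\oplus\dots\oplus Z_m$ be an orthogonal sum of Euclidean spaces, of total dimension $d$. Suppose that each state $j$ has a vector $z(j)\in Z$, and that:

- $b_y(j)=b_y(z(j))$ for linear functionals $b_y$ on $Z$ that sum to zero;
- $z(jx)=A_xz(j)$ for every non-reset symbol $x$, where the linear maps $A_x$ generate a finite monoid and are block lower triangular with contractive diagonal blocks.

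Let $n_1,\dots,n_m=N$ be sufficiently large integers with $n_{i+1}\ge n_i^3$. If in each block row of each $A_x$ either the diagonal block or all the other blocks vanish, then $n_{i+1}\ge n_i^{3/2}$ suffices. Whenever $\beta\le cn_1/N^2$, there is a predictor of cost $O(N^{-2}\log N)$.

**Proof:** The memory is the direct sum of a signal space, a carrier space and a classical register. We may assume $n_{i+1}\ge6n_i$.

*The signal.* The signal space is the complexification of the space of arrays $Y_i(s)\in Z_i$, where $1\le i\le m$ and $1\le s\le2n_i$. The index $s$ is a countdown. The *value* $\bar Y\in Z$ of an array has components $\bar Y_i=\sum_sY_i(s)$. Its norm is given by

$$\|Y\|^2=\sum_i\|Y_i\|^2,\qquad\|Y_i\|^2=\frac{\Gamma^{m-i}}{n_i}\sum_s\Big(1+\frac1{n_i}\Big)^{2s}|Y_i(s)|^2,$$

for a large constant $\Gamma\ge1$. The factors $(1+1/n_i)^{2s}$ lie in $[1,e^4]$. By Cauchy–Schwarz,

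$$|\bar Y_i|^2\le2n_i^2\,\Gamma^{i-m}\,\|Y_i\|^2. \tag{10}$$

For a non-reset symbol $x$, let $A_x^{il}$ be the blocks of $A_x$. With $Y_i(2n_i+1)=0$, define

$$(L_xY)_i(s)=A_x^{ii}\,Y_i(s+1)+\frac{\mathbf 1_{s>n_i}}{n_i}\sum_{l<i}A_x^{il}\,\bar Y_l,\qquad(R_xY)_i=\frac{A_x^{ii}\,Y_i(1)}{\sqrt{n_i}} .$$

Thus $L_xY$ is the part that stays, and $R_xY\in Z$ is the part whose countdown has ended. Summing over $s$ gives

$$(\overline{L_xY})_i+\sqrt{n_i}\,(R_xY)_i=(A_x\bar Y)_i. \tag{11}$$

We claim that

$$\|L_xY\|^2+|R_xY|^2\le\|Y\|^2. \tag{12}$$

Apply the inequality $\|a+b\|^2\le(1+1/n_i)\|a\|^2+\nu_i\|b\|^2$ to the two terms of $(L_xY)_i$. It holds with $\nu_i=1+n_i$ in general, and with $\nu_i=1$ when one of the terms vanishes. Using (10), we obtain

$$\|(L_xY)_i\|^2+|(R_xY)_i|^2\le\Big(1-\frac1{n_i+1}\Big)\|Y_i\|^2+\frac K\Gamma\sum_{l<i}\frac{\nu_in_l^2}{n_i^2}\,\|Y_l\|^2,$$

where $K$ does not depend on $\Gamma$. Under either growth hypothesis, $\nu_in_l^2/n_i^2\le2/n_l$. Summing over $i$ proves (12) once $\Gamma\ge4mK$.

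After a reset to state $j$, start from $Y^0_i(s)=\mathbf 1_{s>n_i}\,z(j)_i/n_i$. This array has value $z(j)$ and norm $O(1/n_1)$. On the non-reset symbols $x_1,x_2,\dots$ that follow, put $Y^t=L_{x_t}Y^{t-1}$.

Entries enter layer $i$ only at positions $s>n_i$. By induction on $i$, that layer is empty from time $2(n_1+\dots+n_i)\le3n_i$ onward. Therefore

$$(R_{x_t}Y^{t-1})_i\ne0\ \Longrightarrow\ n_i<t\le3n_i,\qquad\text{and}\qquad Y^t=0\ \text{ for }t\ge3N. \tag{13}$$

*The carrier.* The carrier is a moving wave packet, as in a quantum clock [15]. It serves as the reference beam of a homodyne measurement. Let $\phi:\mathbb Z\to\mathbb R$ vanish outside $(0,6N)$, equal $\mu\sqrt{n_i}$ on $[n_i,3n_i]$ for $i<m$, equal $\mu\sqrt N$ on $[N,5N]$, and interpolate linearly across the gaps. Choose $\mu$ so that $\sum_s\phi(s)^2=1$. Then $\mu=\Theta(1/N)$, and adding the contributions of the ramps gives

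$$\sum_s\big(\phi(s+1)-\phi(s)\big)^2\le2m\mu^2. \tag{14}$$

The carrier space has basis $|1\rangle,\dots,|6N\rangle$. Let $B$ shift $|s\rangle$ to $|s-1\rangle$ and annihilate $|1\rangle$. Put $\phi_t=\sum_{s\ge1}\phi(s+t)|s\rangle$, so that $B\phi_{t-1}=\phi_t$.

*The classical register.* Fix an orthonormal basis $f_1,\dots,f_d$ of $Z$. The register has one basis state $[\tau]$ for each vector $\tau$ in the finite set $\{0\}\cup\{\pm A_wf_a\}$, where $w$ runs over words without resets.

*The updates.* Put $\sigma=n_1/N$ and $\kappa^2=1-K/N^2$. Here $K$ is large enough that $\kappa^2+\sigma^2\|Y^0\|^2\le1$ for every reset. The predictor acts as follows.

1. On a reset, discard the memory. Prepare the subnormalized vector $\kappa\phi_0\oplus\sigma Y^0$, and put the remaining probability on $[0]$.
2. On any other symbol $x$, a memory found in the classical register moves from $[\tau]$ to $[A_x\tau]$.
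3. On the same symbol, act on the sum of the carrier and signal spaces with the Kraus operator $B\oplus L_x$ and the $2d$ Kraus operators
$$\psi\oplus Y\ \longmapsto\ \frac1{\sqrt2}\Big(\frac{\langle1|\psi\rangle}{\sqrt d}\pm f_a\cdot R_xY\Big)\,[\pm f_a].$$
By (12), these operators together do not increase the trace. Send the missing probability to $[0]$.

At $t$ steps after a reset, the memory is a mixture of the subnormalized vector $\kappa\phi_t\oplus\sigma Y^t$ and classical states. Let $\bar\tau_t=\sum_\tau\Pr([\tau])\,\tau$. Steps 2 and 3 give

$$\bar\tau_t=A_{x_t}\bar\tau_{t-1}+\frac{2\kappa\sigma}{\sqrt d}\,\phi(t)\,R_{x_t}Y^{t-1}.$$

By (13), $\phi(t)=\mu\sqrt{n_i}$ whenever layer $i$ contributes. Put $\zeta=2\kappa\sigma\mu/\sqrt d=\Theta(n_1/N^2)$. Induction using (11) shows that, if the current state is $j$,

$$\zeta\,\overline{Y^t}+\bar\tau_t=\zeta\,z(j). \tag{15}$$

Whatever the signal loses, the classical register gains.

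*The forecast.* Let $\chi=N^{-1/2}\sum_{N<s\le2N}|s\rangle$. Then $\langle\chi|\phi_t\rangle=\mu N$ for $0\le t\le3N$. Let $O_y$ be the Hermitian operator that has eigenvalue $b_y(\tau)$ on each $[\tau]$, and whose quadratic form on the rest of the memory is

$$\psi\oplus Y\ \longmapsto\ \frac2{N\sqrt d}\operatorname{Re}\big[\langle\psi|\chi\rangle\,b_y(\bar Y)\big].$$

These operators sum to zero, and $\|O_y\|\le K$ by (10). By (13) and (15), the expectation of $O_y$ is exactly $\zeta\, b_y(j)$ at every time. When $\beta\le c\zeta$, the operators $M_y=q_y+(\beta/\zeta)O_y$ therefore form a measurement that satisfies (2).

*The cost.* By (14),

$$1-\langle\phi_0|\phi_t\rangle=\tfrac12\sum_{s\in\mathbb Z}\big(\phi(s+t)-\phi(s)\big)^2\le m\mu^2t^2 .$$

So at $t$ steps after a reset, the memory has weight $O\big((1+t^2)/N^2\big)$ outside $\phi_0$. Since $t$ has a geometric tail, $\bar\rho$ has weight $O(N^{-2})$ outside $\phi_0$. The memory has dimension $O(N)$, so its entropy is $O(N^{-2}\log N)$. This proves the Lemma.

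For case (b), take $Z=\mathbb R^{\mathcal S}/V_0$ and $z(j)=e_j$. The composition factors of $Z$ are those of $W$ together with a trivial one, and all are contractive by Observation 5. A composition series thus supplies the block form that the Lemma requires. Take $n_i=n^{3^{i-1}}$, so that $N=n^\Lambda$ with $\Lambda=3^{m-1}$. The largest admissible $n$ satisfies $n^{1-2\Lambda}=\Theta(\beta)$. The cost is then $O\big(\beta^{2\Lambda/(2\Lambda-1)}\log\frac1\beta\big)$, which completes Theorem 1.

For the nested coins, take $Z=\mathbb R^k$ with one layer per coin, and let each configuration be its own vector. A non-reset symbol either keeps a coordinate or overwrites it from an earlier one. We may therefore take $n_1=n$ and $n_{i+1}=\lceil n_i^{3/2}\rceil$, so that $N=\Theta(n^\lambda)$. The same calculation gives the cost $O(\beta^{\alpha_k}\log\frac1\beta)$, which completes Theorem 2.

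**Forecasts of the entire future.** The lower bounds apply unchanged. For the upper bounds, let $\ell=K\log(1/\beta)$ and $\beta'=\beta\ell^2$. Take $z(j)$ as in the two applications above. Each of our constructions works with arbitrary linear functionals of $z(j)$, summing to zero, in place of the $b_y$. Built for bias $\beta'$, it can thus return a bounded random vector $\xi$ with mean $\beta'z(j)$.

It suffices to sample the future up to and including its first reset, since the state is then known. For such a word $w=x_1\cdots x_t$ with $t\le\ell$,

$$P(w|j)=q_{x_1}\cdots q_{x_t}\big[1+\beta F_w(z(j))+O(\beta^2\ell^2)\big],$$

where $F_w$ is linear and has norm $O(\ell)$. Output $w$ with probability $q_{x_1}\cdots q_{x_t}\,[1+F_w(\xi)/\ell^2]$, adjusting the weight of one single-symbol word so that the total is one. For small $\beta$ these weights are nonnegative.

Longer words have total probability $O(\beta^2)$ when $K$ is large. The resulting distribution is therefore at most $(1+O(\beta^2\ell^2))P(\cdot|j)$, and a repair with $\theta=O(\beta^2\ell^2)$ makes it exact. Each upper bound grows by at most a power of $\log(1/\beta)$.
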